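# Short Proofs for Stochastic Service Systems, Random Interval Graphs and Search Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of the heavy-traffic results of Eschenfeldt, Gross and Pippenger for the $M/M/1$ and $M/M/\infty$ systems. For $M/M/1$, complete asymptotic expansions for the moments of the busy-period maximum follow by averaging a Taylor series, and the distribution of the first vacant waiting station follows from one balance equation. For $M/M/\infty$, the first two terms of each moment of the index of the first idle server follow from a telescoping sum, which also yields the constant term of the mean.

**Keywords:** Queueing theory, Erlang loss formula, Lambert series, asymptotic expansions.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

The purpose of this paper is to simplify the analysis by Eschenfeldt, Gross and Pippenger [E1] of two service systems. Their paper has three principal results, concerning the random variables $K$, $L$ and $I$ defined below, and we shall prove all three in full. In both systems, arrivals form a Poisson process of rate $\lambda$, and service times are independent and exponential with mean $1$. Throughout, $m\ge1$ is a fixed integer, and implied constants do not depend on $\lambda$.

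We start with the single-server system $M/M/1$, with $0<\lambda<1$. The customers of a busy period form an interval graph, two being adjacent when their stays overlap. Its size $N$ is the number of customers served, and its chromatic number $K$ is the greatest number present at once. Put
$$h=\log\frac1\lambda,\qquad T_l=\sum_{k\ge1}\frac{k^l}{e^{kh}-1}.$$
The first result is the complete expansion of the moments of $K$ as $\lambda\to1$. We have
$$\operatorname{Ex}[K^m]=(e^h-1)\sum_{0\le l<m}\binom ml(-1)^{m-1-l}\,T_l,\tag{1.1}$$
and, for all fixed integers $l\ge0$ and $R\ge1$,
$$hT_l=A_l(h)+\sum_{\substack{0\le r<R\\ r+l>0}}\frac{(-1)^{r+l-1}B_rB_{r+l}}{r!\,(r+l)}\,h^r+O(h^R).\tag{1.2}$$
Here $A_0(h)=\log(1/h)+\gamma$, with $\gamma$ Euler's constant, and $A_l(h)=l!\,\zeta(l+1)/h^l$ for $l\ge1$. The Bernoulli numbers are defined by $x/(e^x-1)=\sum_{r\ge0}B_rx^r/r!$. In particular,
$$\operatorname{Ex}[K]\sim\log\frac1{1-\lambda},\qquad \operatorname{Ex}[K^m]\sim\frac{m!\,\zeta(m)}{(1-\lambda)^{m-1}}\quad(m\ge2).\tag{1.3}$$

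The case $l=0$ of (1.2) is due to Wigert [W2]. The usual proof is by Mellin inversion and a shift of contour (see Titchmarsh [T1, Theorem 7.15]). It requires the continuation of $\zeta$, its values at the negative integers, and growth estimates for $\zeta$ and $\Gamma$ in vertical strips. The proof in [E1] (see also [E2]) uses Zagier's form [Z] of the Euler–Maclaurin formula, with a separate construction for $l=0$.

In Section 2 we shall use neither method. We write $hT_l$ exactly as the expectation of an elementary function, and expand that function. The closest precedent is the calculation of Banerjee and Wilkerson [B], who apply the operator $D/(e^D-1)$, with $D$ denoting differentiation, to a polylogarithm. Their calculation is formal: it uses the Bernoulli series outside its disk of convergence and gives no remainder estimate. We replace the operator by the known representation of the Bernoulli numbers as moments (see Touchard [T2], Sun [S], and Dixit, Moll and Vignat [D, Section 2]), after which the remainder is easy to bound.

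The second result concerns the system $M/M/\infty$, with servers $\mathcal S_1,\mathcal S_2,\ldots$, in which each customer takes the idle server of least index. Let $L$ be this index for a customer arriving in equilibrium. Newell [N] observed that $L$ is roughly uniform on $[1,\lambda]$, and it is proved in [E1] and [E3] that, as $\lambda\to\infty$,
$$\operatorname{Ex}[L^m]=\frac{\lambda^m}{m+1}+\frac{m\,\lambda^{m-1}\log\lambda}{2}+O(\lambda^{m-1}).\tag{1.4}$$
That proof, the only earlier one we know, expands $1/\Pr[L>l]$ by inclusion-exclusion for $l\le\lambda-\sqrt\lambda$. It then inverts the expansion, estimates the remaining range separately, and sums the resulting terms. In Section 3 we shall need no expansion of $\Pr[L>l]$. Erlang's recurrence shows that the total deviation from the uniform distribution is within $1$ of a telescoping sum of logarithms. A few additional lines give
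$$\operatorname{Ex}[L]=\frac\lambda2+\frac{\log(2\pi\lambda)}2-\frac12+O(\lambda^{-1/2}),\tag{1.5}$$
which supplies the constant term of the mean asked for in [E3, Section 5].

For the third result we return to $M/M/1$ with $0<\lambda<1$, and provide waiting stations $\mathcal W_1,\mathcal W_2,\ldots$. A customer who must wait takes the vacant station of least index. On completing a service, the server takes the customer from the occupied station of least index, if there is one. Let $I$ be the index of the station taken by a customer arriving in equilibrium, with $I=0$ if the server is idle. Then for $i\ge0$,
$$\Pr[I>i]=\frac{(1-\lambda)\lambda^{i+1}}{1-\lambda^{i+1}},\qquad\text{whence}\qquad\operatorname{Ex}[I^m]=\lambda\operatorname{Ex}[K^m].\tag{1.6}$$
In [E1] this is proved by time reversal, two matching arguments and a reduction to gambler's ruin. At the end of Section 3 we obtain it by balancing the rates at which the number of occupied stations among the first $i$ rises and falls. The same count is used in [E4] to study waiting times, but there (1.6) is quoted from [E1].

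## 2. Random Interval Graphs

In this section we prove (1.1)–(1.3). We first recall, for completeness, the classical derivations of the distributions of $N$ and $K$.

During a busy period, the number of customers performs a random walk that starts at $1$ and stops at $0$. It steps up with probability $p=\lambda/(1+\lambda)$ and down with probability $q=1/(1+\lambda)$. The number of downward steps is $N$. Conditioning on the first step shows that $g(z)=\operatorname{Ex}[z^N]$ satisfies $g=qz+pg^2$, so that $g(z)=(1-\sqrt{1-4pqz})/(2p)$. Since $\sqrt{1-4pq}=q-p$, differentiation at $z=1$ gives
$$\operatorname{Ex}[N(N-1)\cdots(N-m+1)]=\frac{2^{m-1}(2m-3)!!\,\lambda^{m-1}}{(1-\lambda)^{2m-1}},$$
where $(-1)!!=1$. These factorial moments determine $\operatorname{Ex}[N^m]$ exactly, and show that it is asymptotic to the same expression as $\lambda\to1$.

The maximum of the walk is $K$. Fix $k\ge1$, and let $u_j$ be the probability of reaching $k$ before $0$ from $j$. The differences $u_{j+1}-u_j$, for $0\le j<k$, form a geometric progression with ratio $q/p=e^h$ and sum $1$. Hence
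$$\Pr[K\ge k]=u_1=\frac{e^h-1}{e^{kh}-1}=\frac{(1-\lambda)\lambda^{k-1}}{1-\lambda^k}.\tag{2.1}$$
Multiplying by $k^m-(k-1)^m$ and summing over $k$ gives (1.1).

We now prove (1.2). Let $U$ be uniform on $(0,1)$, and define the complex random variable
$$Z=\frac12+\frac{\mathrm i}{2\pi}\log\frac U{1-U}.$$
Its real part is $1/2$, and all moments of $|Z|$ are finite. For real $x$, the beta integral and the reflection formula $\Gamma(1-\mathrm it)\Gamma(1+\mathrm it)=\pi t/\sinh\pi t$ give
$$\operatorname{Ex}[e^{-xZ}]=e^{-x/2}\,\Gamma\Bigl(1-\frac{\mathrm ix}{2\pi}\Bigr)\Gamma\Bigl(1+\frac{\mathrm ix}{2\pi}\Bigr)=\frac x{e^x-1}.\tag{2.2}$$
For $\operatorname{Re}z>0$, let $P_l(z)=\sum_{k\ge1}k^{l-1}e^{-kz}$. Put $x=kh$ in (2.2), multiply by $k^{l-1}$, and sum over $k$. Since $|e^{-khZ}|=e^{-kh/2}$, the sum may be taken inside the expectation, and we obtain
$$hT_l=\operatorname{Ex}[P_l(hZ)].\tag{2.3}$$

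The functions $P_l$ are elementary: $P_0(z)=-\log(1-e^{-z})$, $P_1(z)=1/(e^z-1)$, and $P_{l+1}=-P_l'$. We integrate the series $P_1(z)=\sum_{r\ge0}B_rz^{r-1}/r!$ once, or differentiate it repeatedly. For $\operatorname{Re}z>0$ and $|z|<2\pi$, this gives
$$P_l(z)=s_l(z)+\sum_{\substack{r\ge0\\ r+l>0}}\frac{(-1)^{l-1}B_{r+l}}{r!\,(r+l)}\,z^r,\tag{2.4}$$
where $s_0(z)=-\log z$ and $s_l(z)=(l-1)!/z^l$ for $l\ge1$. (There is no constant of integration, because $P_0(z)+\log z\to0$ as $z\to0$.)

We claim that (1.2) is the expectation of (2.4) at $z=hZ$, taken term by term. Differentiating (2.2) at $x=0$ gives $\operatorname{Ex}[Z^r]=(-1)^rB_r$, which accounts for the sum in (1.2). Integrating (2.2) gives
$$\operatorname{Ex}\Bigl[\frac{(l-1)!}{Z^l}\Bigr]=\operatorname{Ex}\int_0^\infty x^{l-1}e^{-xZ}\,dx=\int_0^\infty\frac{x^l\,dx}{e^x-1}=l!\,\zeta(l+1)$$
for $l\ge1$, and
$$\operatorname{Ex}[-\log Z]=\operatorname{Ex}\int_0^\infty\frac{e^{-xZ}-e^{-x}}x\,dx=\int_0^\infty\Bigl(\frac1{e^x-1}-\frac{e^{-x}}x\Bigr)dx=\gamma.$$
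The last steps are the standard integrals for $\zeta$ and $\gamma$ (see Whittaker and Watson [W1, pp. 266, 246]). Fubini's theorem applies because the random integrands are bounded in modulus by $x^{l-1}e^{-x/2}$ and $|Z-1|e^{-x/2}$, respectively. Thus $\operatorname{Ex}[s_l(hZ)]=A_l(h)$.

It remains to bound the remainder $\rho(z)$ left when $s_l(z)$ and the terms of (2.4) with $r<R$ are subtracted from $P_l(z)$. Let $h\le1$. If $|hZ|\le1$, then $\rho(hZ)=O(|hZ|^R)$ by (2.4). If $|hZ|>1$, then each subtracted term is $O(|hZ|^R)$, while
$$|P_l(hZ)|\le\sum_{k\ge1}k^le^{-kh/2}=O(h^{-l-1})=O(|Z|^{l+1}).$$
Since $|Z|\ge1/2$, in both cases $\rho(hZ)=O(h^R|Z|^{R+l+1})$, with a constant depending only on $l$ and $R$. Hence $\operatorname{Ex}[\rho(hZ)]=O(h^R)$, and (1.2) is proved.

To express the result in terms of $\varepsilon=1-\lambda$, note that $h/\varepsilon=1+\varepsilon/2+\varepsilon^2/3+\cdots$ is analytic and nonzero at $\varepsilon=0$. Substituting this series in (1.1) and (1.2) gives an expansion of $\operatorname{Ex}[K^m]$ to any order, in powers of $\varepsilon$ and their products with $\log(1/\varepsilon)$. The term $l=m-1$ dominates, which gives (1.3). For example,
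$$\operatorname{Ex}[K]=\log\frac1\varepsilon+\gamma+O\Bigl(\varepsilon\log\frac1\varepsilon\Bigr),\qquad
\operatorname{Ex}[K^2]=\frac{\pi^2}{3\varepsilon}-\log\frac1\varepsilon-\gamma-1+O\Bigl(\varepsilon\log\frac1\varepsilon\Bigr).$$
(The arXiv text of [E1] prints the logarithm and $\gamma$ in the second formula with plus signs. They come from the term $-T_0$ in (1.1), so the signs should be as shown here.)

## 3. Search Algorithms

We first prove (1.4). Poisson arrivals see the equilibrium distribution (Wolff [W3]), so $b_l=\Pr[L>l]$ is the equilibrium probability that $\mathcal S_1,\ldots,\mathcal S_l$ are all busy. The number $k$ of these servers that are busy rises at rate $\lambda$ when $k<l$, and falls at rate $k$. Its equilibrium probabilities are therefore proportional to $\lambda^k/k!$. This gives Erlang's formula and, for $l\ge1$, its familiar recurrence:
$$b_l=\frac{f_l}{F_l},\qquad\frac1{b_l}=1+\frac l{\lambda b_{l-1}},\tag{3.1}$$
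where $f_l=e^{-\lambda}\lambda^l/l!$ and $F_l=f_0+\cdots+f_l$. Let $n=\lfloor\lambda\rfloor$. Stirling's formula gives $f_n=(2\pi\lambda)^{-1/2}(1+O(1/\lambda))$, and the central limit theorem gives $F_n\to1/2$. Thus $b_n\sim\sqrt{2/(\pi\lambda)}$.

We measure the deviation from the uniform distribution by
$$d_l=b_l-\Bigl(1-\frac l\lambda\Bigr),\qquad \Delta=\sum_{0\le l\le n}d_l.$$
Note that $d_0=0$. Multiplying the recurrence by $\lambda b_l/l$, or by $b_{l-1}$, puts it in the two forms
$$1-\frac{b_l}{b_{l-1}}=\frac\lambda l\,d_l,\qquad\frac{b_{l-1}}{b_l}-1=d_{l-1}+\frac1\lambda.\tag{3.2}$$
Since $b_l\le b_{l-1}$, the first form shows that $d_l\ge0$. The inequalities $1-1/x\le\log x\le x-1$, at $x=b_{l-1}/b_l$, now give
$$d_l\le\log\frac{b_{l-1}}{b_l}\le d_{l-1}+\frac1\lambda\qquad(1\le l\le n).$$
When we sum over $l$, the logarithms telescope, leaving $\Delta\le\log(1/b_n)\le \Delta+1$. Hence
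$$\Delta=\tfrac12\log\lambda+O(1).\tag{3.3}$$
Next, $d_{l-1}\ge0$ and the first form in (3.2) give $(\lambda-l+1)d_l\le\lambda b_{l-1}d_l=l\,(b_{l-1}-b_l)$. Bounding $l$ by $\lambda$ and telescoping again, we obtain
$$\sum_{0\le l\le n}(\lambda-l+1)\,d_l\le\lambda.\tag{3.4}$$

Put $w_l=(l+1)^m-l^m$. Then
$$\operatorname{Ex}[L^m]=\sum_{l\ge0}w_lb_l=\sum_{0\le l\le n}w_l\Bigl(1-\frac l\lambda\Bigr)+\sum_{0\le l\le n}w_ld_l+\sum_{l>n}w_lb_l.\tag{3.5}$$
The three sums on the right supply the three terms of (1.4). The first is the $m$-th moment of $\lceil\lambda U\rceil$, with $U$ uniform on $(0,1)$, so it equals $\lambda^m/(m+1)+O(\lambda^{m-1})$.

In the second, the mean value theorem gives $w_l=m\lambda^{m-1}+O\bigl(\lambda^{m-2}(\lambda-l+1)\bigr)$. By (3.3) and (3.4), this sum is $\tfrac12m\lambda^{m-1}\log\lambda+O(\lambda^{m-1})$.

The third is at most $F_n^{-1}\sum_{l\ge0}w_lf_l$. This is $O(\lambda^{m-1})$, because $w_l$ is a polynomial of degree $m-1$ in $l$, and the $j$-th Poisson moment is $O(\lambda^j)$. The proof of (1.4) is complete.

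The refinement (1.5) comes from the same three sums with $m=1$. The first is $(\lambda+1)/2+O(1/\lambda)$. For the second, note that $\mathcal S_l$ is engaged at rate $\lambda(b_{l-1}-b_l)$ and released at rate at most $1$, so $b_{l-1}-b_l\le1/\lambda$. The two quantities in (3.2), between which $\log(b_{l-1}/b_l)$ lies, therefore differ by
$$(b_{l-1}-b_l)\Bigl(\frac1{b_l}-\frac1{b_{l-1}}\Bigr)\le\frac1\lambda\Bigl(\frac1{b_l}-\frac1{b_{l-1}}\Bigr).$$
Over $1\le l\le n$, these differences total at most $1/(\lambda b_n)=O(\lambda^{-1/2})$. Since $0\le d_n\le b_n$, we get
$$\log\frac1{b_n}=\Delta-d_n+\frac n\lambda+O(\lambda^{-1/2})=\Delta+1+O(\lambda^{-1/2}).$$
For $l>n$ we have $\log(F_l/F_{l-1})=-\log(1-b_l)=b_l\,(1+O(b_n))$, so the third sum is $\log(1/F_n)+O(\lambda^{-1/2})$. Adding the three and using $b_nF_n=f_n$ gives
$$\operatorname{Ex}[L]=\frac{\lambda-1}2+\log\frac1{f_n}+O(\lambda^{-1/2}),$$
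and the estimate for $f_n$ above yields (1.5).

Finally we prove (1.6). The state of the server, together with the set of occupied stations, is a Markov chain. It has an equilibrium distribution, because for $\lambda<1$ it returns to the empty state in finite mean time. Fix $i\ge0$, let $X$ be the number of occupied stations among $\mathcal W_1,\ldots,\mathcal W_i$, and put
$$a_k=\Pr[\text{the server is busy and }X=k]\qquad(0\le k\le i).$$
Since arrivals see the equilibrium distribution, $\Pr[I>i]=a_i$.

Let $0\le k<i$. The count $X$ moves from $k$ to $k+1$ exactly when a customer arrives while the server is busy and $X=k$. This happens at rate $\lambda a_k$. The count moves from $k+1$ to $k$ exactly when a service ends while $X=k+1$, since the server then takes a customer from one of the first $i$ stations. This happens at rate $a_{k+1}$. No other transitions cross between $\{X\le k\}$ and $\{X>k\}$, so in equilibrium the two rates agree:
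$$a_{k+1}=\lambda a_k.$$
Likewise the total departure rate $a_0+\cdots+a_i$ equals the arrival rate $\lambda$. Therefore
$$\Pr[I>i]=a_i=\frac{\lambda^{i+1}}{1+\lambda+\cdots+\lambda^i}=\frac{(1-\lambda)\lambda^{i+1}}{1-\lambda^{i+1}}.$$
By (2.1) this equals $\lambda\Pr[K>i]$, which proves (1.6). The complete expansions of Section 2, multiplied by $\lambda$, are thus those of the moments of $I$.

## 4. Conclusion

The three results rest on the identity (2.3), the two forms (3.2) of Erlang's recurrence, and the balance equation $a_{k+1}=\lambda a_k$. Formula (1.5) answers only part of the question raised in [E3]. We have not determined the coefficient of $\lambda^{m-1}$ in $\operatorname{Ex}[L^m]$ for $m\ge2$, or complete expansions for the moments of $L$.
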